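\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Learn}{\mathsf{Lrn}}
\newcommand{\pub}{\mathsf{pub}}
\newcommand{\priv}{\mathsf{priv}}
\newcommand{\RD}{\mathsf{RD}}
\newcommand{\SRD}{\mathsf{SRD}}
\newcommand{\Stop}{\mathsf{stop}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Rates for Learning from Demonstrations\\ Under Targeted Data Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
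\maketitle

\begin{abstract}
A learner sees prompts paired with correct responses and must answer a new prompt, which may have many correct responses. An adversary who knows the new prompt rewrites an $\eta$ fraction of the training set. In binary classification, voting over disjoint subsamples achieves the optimal error $\Theta(d\eta)$, where $d$ is the VC dimension. With many correct responses the honest voters need not agree, and voting fails.

We determine the optimal error in this setting up to factors polylogarithmic in $1/\eta$. Suppose that correctness is decided by one of $2^d$ hypotheses and that responses have $\ell\le d$ bits. If the learner's randomness is private, the optimal error is
\[
\widetilde\Theta\bigl(\min\{d\eta\sqrt\ell,\ \sqrt{d\eta},\ 1\}\bigr).
\]
If the adversary sees the randomness, it is $\widetilde\Theta(\min\{d\eta\sqrt\ell,1\})$. Deterministic learners can be forced to have error $\Omega(\min\{2^\ell\eta,1\})$. Thus the length of a response, which does not affect the optimal rate on clean data, makes poisoning more damaging. For long responses the linear law of classification gives way to a square-root law, even though all clean demonstrations are correct, and this law is attainable only with private randomness.
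\end{abstract}

\section{Introduction}

Many learning tasks ask for one acceptable output among many. A specification is met by many programs, and a theorem has many proofs. The training data for such a task typically consists of \emph{demonstrations}: pairs $(x,y)$ of a prompt and one correct response. \citet{joshi} model this with a finite class $\cH$ of hypotheses, each of which assigns to every prompt $x$ a set $h(x)$ of correct responses. The demonstrations are correct according to an unknown $h\in\cH$ and are otherwise arbitrary. They show that $n$ clean demonstrations suffice for error $O(\log|\cH|/n)$, however large the space of responses is. On clean data, then, answering has the same rate as classifying.

Now suppose that a code assistant is trained on public repositories, and that an attacker wants it to produce an insecure implementation for one particular request. For classification there is a standard defense against such an attacker: train many models on disjoint parts of the data and let them vote \citep{levine,gao}. \citet*{hanneke22} proved that in the realizable case this defense is optimal. If the attacker replaces an $\eta$ fraction of the sample, the best achievable error is $\Theta(\eta\cdot\mathrm{VC}(\cH))$. For the code assistant, however, a hundred honest models may write a hundred different correct programs, and two poisoned models then win the vote. We ask whether some other defense recovers the guarantee available for classification.

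\textbf{Learning from demonstrations under instance-targeted poisoning.}
We keep the adversary of \citet{hanneke22}. A sample $S$ of $n$ demonstrations and a test prompt $x$ are drawn from an unknown distribution. The adversary sees both and replaces at most $\eta n$ demonstrations. The learner receives the result and errs if its response to $x$ lies outside $h(x)$. Binary classification is the case of two responses, exactly one of which is correct for each prompt.

\subsection{Our Results}

Let $|\cH|\le2^d$ and suppose that there are at most $2^\ell$ responses. One can think of $d$ as the number of bits in a model that judges correctness, and of $\ell$ as the length of a response. Table~\ref{tab} gives the optimal error in the worst case over such classes.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Learner's randomness & Binary classification & Many correct responses (this work)\\
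\midrule
Hidden from the adversary & $\Theta(d\eta)$ & $\widetilde\Theta(\min\{d\eta\sqrt\ell,\sqrt{d\eta}\})$\\
Visible to the adversary & $\Theta(d\eta)$ & $\widetilde\Theta(d\eta\sqrt\ell)$\\
None & $\Theta(d\eta)$ & $\Omega(2^\ell\eta)$ and $\widetilde O(2^\ell d\eta\sqrt\ell)$\\
\bottomrule
\end{tabular}
\caption{Optimal error in the realizable case, for $\ell\le d$ and large samples. All entries are capped at $1$, and tildes hide powers of $\log(1/\eta)$. The middle column follows from \citet{hanneke22}.}
\label{tab}
\end{table}

\textbf{A defense that does not vote.}
We give a learner with error $\widetilde O(d\eta\sqrt\ell)$ against an adversary who also knows all of its random bits (Theorem~\ref{thm:pos}). The dependence on $d$ and $\eta$ is nearly linear, as in classification, and the number of responses enters only through the square root of its logarithm. The learner also tolerates incorrect demonstrations, at the cost of a constant times their probability.

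\textbf{Answering is harder than classifying.}
The factor $\sqrt\ell$ is necessary. Even a learner with private randomness must pay it until the error reaches $\sqrt{d\eta}$ (Theorem~\ref{thm:privneg}). That is the error obtained by training on a small random subsample and hoping that it contains no poison. For long responses, therefore, no defense improves on subsampling by more than logarithmic factors. To reach error $\eps$, a learner can tolerate a poisoning rate of about $\eps^2/d$, compared with $\eps/d$ in classification.

\textbf{The role of randomness.}
In realizable binary classification, deterministic learners are optimal. In agnostic binary classification randomness helps, but it can be made public at no cost \citep{chornomaz}. Here all three kinds of learner differ. With public randomness the error keeps growing like $\sqrt\ell$ until it is constant (Theorem~\ref{thm:pubneg}). Without randomness it grows exponentially in $\ell$ (Proposition~\ref{prop:det}).

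\subsection{Relation to Privacy and Stability}

\textbf{Privacy.}
Differential privacy limits the effect of poisoning by an adversary who does not see the learner's randomness \citep{ma}. Our learner starts from private multiplicative weights \citep{hr,hlm}. The usual analysis of that method charges every example for every update, which leads to error of order $\sqrt\eta$. To obtain a nearly linear rate we charge an example only for the updates that affect it. This idea comes from private set cover \citep{gupta} and individual privacy accounting \citep{fz}. What we add is a procedure in which each example accumulates a charge of only $\widetilde O(\ell)$, although the target error is very small.

\textbf{Stability.}
\citet{hanneke22} showed that robust classification amounts to accuracy together with \emph{prediction stability}, meaning that the adversary can rarely change the prediction at all. With many correct responses, a change need not be an error. Our learner has a different form of stability. For every clean sample, the expected number of distinct models that the adversary can induce is at most $e$, and on average these models are accurate.

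\subsection{Related Work}

Learnability under instance-targeted poisoning was formalized by \citet{gao}, who analyzed both subsampling and partitioning. \citet{hanneke22} found the optimal realizable rate for binary classification. \citet{chornomaz} found the optimal agnostic excess error, $\widetilde\Theta(\sqrt{\eta\cdot\mathrm{VC}(\cH)})$. The square root in their result comes from label noise, and is also present in the clean rate. Ours arises in a noiseless problem whose clean rate is $d/n$.

The demonstration model of \citet{joshi} has been developed further by \citet{hanneke26}, who study PAC learning with multiple correct answers, and by \citet{chakraborty}, who allow several responses per prompt. These works concern data that is not poisoned with knowledge of the test prompt. \citet{vaidya} analyze the failure of plurality voting when valid answers split the vote. \citet{si} adapt partition aggregation to program synthesis by voting over the semantics of the programs. We are not aware of earlier optimal rates for learning from demonstrations under targeted poisoning.

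Our lower bounds for randomized learners use fingerprinting codes \citep{tardos}, which were brought to privacy by \citet{buv} and developed by \citet{dssuv}. Lemma~\ref{lem:fp} is a version of their correlation bound, and we include a proof. The new step is to turn tracing into an \emph{incorrect response}, using a small class whose target accepts every clean demonstration. For private randomness we do so with a test that resembles the inverse-transform watermark of \citet{kuditipudi}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.}
Let $\cX$ be a countable set of prompts and $\cY$ a finite set of responses. A hypothesis is a map $h\colon\cX\to2^{\cY}$. For positive integers $d$ and $\ell$, a \emph{$(d,\ell)$-class} is a set $\cH$ of at most $2^d$ hypotheses with $|\cY|\le2^\ell$. For a distribution $D$ on $\cX\times\cY$, let $L_D(h)=\Pr_{(x,y)\sim D}[y\notin h(x)]$, and let $L_S(h)$ be the corresponding fraction in a sample $S$. A pair $(D,h)$ is \emph{realizable} if $h\in\cH$ and $L_D(h)=0$.

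For a sample $S$ of size $n$, the set $B_\eta(S)$ consists of the samples of size $n$ that differ from $S$ in at most $\eta n$ positions. We write $T\subseteq_kS$ if $T$ is obtained from $S$ by deleting at most $k$ examples. A \emph{policy} $\pi$ assigns a distribution $\pi(\cdot|x)$ on $\cY$ to each prompt, and $\pi(\neg h|x)$ denotes the probability that it gives to $\cY\setminus h(x)$. The symbol $\log$ denotes the binary logarithm.

\textbf{Adversarial risk.}
A learner maps a sample $S$ and an independent random seed $\rho$ to a function $\Learn_\rho(S)\colon\cX\to\cY$. It may depend on $\cH$, $\eta$ and $n$.

\begin{definition}[Adversarial risk with public and private randomness]
With $S\sim D^n$ and $(x,y)\sim D$ independent, define
\begin{align*}
\eps^{\pub}_n(\Learn|D,h,\eta)&=\Pr_{S,x,\rho}\bigl[\exists S'\in B_\eta(S):\ \Learn_\rho(S')(x)\notin h(x)\bigr],\\
\eps^{\priv}_n(\Learn|D,h,\eta)&=\E_{S,x}\Bigl[\sup_{S'\in B_\eta(S)}\Pr_\rho\bigl[\Learn_\rho(S')(x)\notin h(x)\bigr]\Bigr].
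\end{align*}
\end{definition}

In both cases $D$ and $h$ are fixed before the seed is drawn. We always have $\eps^{\priv}_n\le\eps^{\pub}_n$, with equality for deterministic learners.

\textbf{The classification bound.}
For degenerate ranges of the parameters we use the lower bound of \citet{hanneke22} in the following form. Let $\cH$ consist of all binary classifiers on $d\ge2$ points, and let $n\ge1/\eta$. Then every learner has a realizable pair on which
\begin{equation}\label{eq:class}
\eps_n^{\priv}\ge\min\{d\eta/32,\ 1/100\}.
\end{equation}

\section{Public Randomness}

Theorems~\ref{thm:pos} and~\ref{thm:pubneg} determine the optimal risk when the adversary sees the seed.

\begin{theorem}[Public randomness -- positive result]\label{thm:pos}
There is a constant $c_1$ such that for every $(d,\ell)$-class $\cH$, every $\eta\in(0,1/4]$ and every $n\ge1/\eta$, some learner satisfies
\[
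\eps^{\pub}_n(\Learn|D,h,\eta)\le11\,L_D(h)+c_1\,\eta\sqrt\ell\,\Bigl(d+\log\frac\ell\eta\Bigr)\log^2\frac1\eta
\]
for all distributions $D$ and all $h\in\cH$.
\end{theorem}

The proof is in Appendix~\ref{app:pos}. The learner has two layers.

The inner layer is \textsc{Reweight and Defer} ($\RD$, Figure~\ref{fig:rd}). It starts from the uniform policy. In each step it looks for a hypothesis that rejects the policy much more often than it rejects the demonstrations, and halves the weight of every response that this hypothesis rejects. The hypothesis is chosen by the exponential mechanism \citep{mt}. An average prompt undergoes only $O(\ell)$ total change in this process, but some prompts may undergo much more, and the adversary could place its examples on those. We therefore set a prompt aside as soon as its total change reaches $8\ell$, and start afresh on it in the next phase. With high probability each phase defers at most half of the remaining sample, so $\lceil\log(1/\eta)\rceil$ phases suffice.

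\begin{figure}[t]
\begin{tcolorbox}
\begin{center}$\RD$: \textsc{Reweight and Defer}\end{center}
\textbf{Input:} A sample $T$ and parameters $J,\gamma,\Lambda$.\\
\textbf{Output:} The transcript $\omega$ of all random choices, which determines a policy $\pi_\omega$.

\smallskip
Initially all prompts are \emph{unassigned}. Run $J$ phases, each as follows.
\begin{enumerate}
\item Set $c(x)=0$ and $v(x,y)=0$ for all $x,y$.
\item Call $x$ \emph{live} if it is unassigned and $c(x)<8\ell$. Let $\pi(y|x)\propto2^{-v(x,y)}$. For $g\in\cH$ put
\[
a(g;x,y)=1[x\text{ is live}]\cdot\Bigl(\tfrac14\pi(\neg g|x)-1[y\notin g(x)\text{ and }v(x,y)<8\ell]\Bigr).
\]
The \emph{score} of $g$ is $\sum_{(x,y)\in T}a(g;x,y)$.
\item Draw an element of $\cH\cup\{\Stop\}$, where $g$ has weight $e^{\gamma\cdot\mathrm{score}(g)}$ and $\Stop$ has weight $e^\Lambda$.
\item If $g\in\cH$ is drawn, then for each live $x$ add $\pi(\neg g|x)$ to $c(x)$, and add $1$ to $v(x,y)$ for all $y\notin g(x)$. Return to step 2.
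\item If $\Stop$ is drawn, assign $\pi_\omega(\cdot|x)=\pi(\cdot|x)$ to each live $x$ and end the phase.
\end{enumerate}
Prompts that are still unassigned at the end receive the uniform distribution.
\end{tcolorbox}
\caption{The inner procedure. The counters are defined on all of $\cX\times\cY$ and depend on the sample only through the transcript.}
\label{fig:rd}
\end{figure}

Running $\RD$ with a public seed is not enough, since the adversary can search for a poisoned sample on which that seed behaves badly. The outer layer ($\SRD$, Figure~\ref{fig:srd}) addresses this. It replaces the probability of each transcript by a max-min over subsamples. Whatever the adversary does, this quantity lies between two probabilities computed from \emph{clean} subsamples. It then selects a transcript by correlated sampling. Similar uses of subsamples appear in sensitivity preprocessing \citep{cd}, and correlated sampling is a standard link between privacy and replicability \citep{stable}.

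\begin{figure}[t]
\begin{tcolorbox}
\begin{center}$\SRD$: \textsc{Stable Reweight and Defer}\end{center}
\textbf{Input:} A sample $S'$ of size $n$, and $k=\lfloor\eta n\rfloor$.\\
\textbf{Seed:} Independent exponential variables $E_\omega$ of mean $1$, one for each transcript, and an independent uniform $\xi\in[0,1]$.
\begin{enumerate}
\item Let $P_T(\omega)$ be the probability that $\RD$ outputs $\omega$ on input $T$, and put
\[
w_{S'}(\omega)=\max_{T\subseteq_kS'}\ \min_{T'\subseteq_kT}P_{T'}(\omega).
\]
\item Select the transcript $\omega$ that minimizes $E_\omega/w_{S'}(\omega)$.
\item Answer $x$ with the $\xi$-quantile of $\pi_\omega(\cdot|x)$, for a fixed ordering of $\cY$.
\end{enumerate}
\end{tcolorbox}
\caption{The learner of Theorem~\ref{thm:pos}.}
\label{fig:srd}
\end{figure}

\begin{theorem}[Public randomness -- impossibility result]\label{thm:pubneg}
There is a constant $c_2>0$ such that for all $\ell\ge2$ and $d\ge2\log\ell$, some $(d,\ell)$-class has the following property. For all $\eta\in(0,1)$ and $n\ge\log(2\ell)/\eta$, every learner has a realizable pair $(D,h)$ with
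\[
\eps^{\pub}_n(\Learn|D,h,\eta)\ge c_2\min\Bigl\{\frac{d\eta\sqrt\ell}{\log^{5/2}\ell},\ 1\Bigr\}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:pubneg}, gives each prompt about $\sqrt\ell$ demonstrated responses, each of mass about $\eta$. An accurate answer must depend so strongly on one of them that, by varying it, the adversary can induce many different answers. One of these is likely to be incorrect.

\section{Private Randomness}

A learner with a hidden seed can subsample. Combining this known defense \citep{gao} with the learner of \citet{joshi} gives a bound that does not involve $\ell$.

\begin{proposition}[Subsampling]\label{prop:sub}
For every $(d,\ell)$-class, every $\eta\in(0,1)$ and every $n\ge1/\eta$, some learner has $\eps_n^{\priv}\le2\sqrt{d\eta}$ on all realizable pairs.
\end{proposition}

\begin{proof}
We recall the online rule of \citet{joshi}. Give every hypothesis weight $1$. On prompt $x$, output a response $\hat y$ accepted by the largest total weight. After seeing the demonstration $y$, discard the hypotheses that reject $y$, and double the weights of the remaining ones that reject $\hat y$. By the choice of $\hat y$, the total weight does not increase. The weight of the target doubles on every error, so there are at most $d$ errors.

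We may assume $d\eta\le1$. Let $m=\lceil\sqrt{d/\eta}\,\rceil$, so that $m-1\le n$. Draw $t$ uniformly from $\{0,\dots,m-1\}$, feed the rule the examples at $t$ distinct random positions, and let it answer $x$. On clean data the error is at most $d/m$. The chosen positions include a poisoned one with probability at most $\eta(m-1)$. The sum of these bounds is at most $2\sqrt{d\eta}$.
\end{proof}

When $\ell\le d$, the better of Theorem~\ref{thm:pos} and Proposition~\ref{prop:sub} is optimal up to logarithmic factors.

\begin{theorem}[Private randomness -- impossibility result]\label{thm:privneg}
There is a constant $c_3>0$ such that for all $d\ge2$, $1\le\ell\le d$ and $\eta\in(0,1)$, some $(d,\ell)$-class has the following property. For all $n\ge\log(2\ell)/\eta$, every learner has a realizable pair $(D,h)$ with
\[
\eps^{\priv}_n(\Learn|D,h,\eta)\ge\frac{c_3}{\log^3d}\,\min\bigl\{d\eta\sqrt\ell,\ \sqrt{d\eta},\ 1\bigr\}.
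\]
\end{theorem}

The proof is in Appendix~\ref{app:privneg}. Ignoring logarithms, it uses $dr$ prompts, each with $r\le\sqrt\ell$ demonstrated responses of mass about $\eta$. A learner that disregards the demonstrations is caught by a hypothesis that tests $d$ of the prompts, and has error about $dr\eta$. A learner that follows the demonstrations gives an answer correlated with at least one of them. The adversary replaces one demonstrated response by a response that is distributed like the others but carries a watermark. With probability about $1/r$ the answer inherits the watermark, and a hypothesis that rejects watermarked responses declares it incorrect. A single watermark serves all $dr$ prompts, so this hypothesis has a short description, and the error is again about $dr\eta$.

\section{Deterministic Learners}

Finally, randomness cannot be removed. The argument follows the coin-game attack of \citet{hanneke22}, which with many correct responses applies already in the realizable case.

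\begin{proposition}[Deterministic learners]\label{prop:det}
For every $\ell\ge1$ there is an $(\ell,\ell)$-class on which, for all $\eta\in(0,1)$ and $n\ge8\ell/\eta^2$, every deterministic learner has adversarial risk at least $\frac12\min\{2^\ell\eta/4,1\}$ on some realizable pair. Conversely, in the setting of Theorem~\ref{thm:pos}, some deterministic learner achieves $2^\ell$ times the bound stated there.
\end{proposition}

The proof is in Appendix~\ref{app:det}. The lower bound applies in particular to every deterministic partition-and-aggregate learner, whatever its aggregation rule.

\section{Conclusion and Open Questions}

Allowing many correct responses raises the cost of targeted poisoning by a factor of about $\sqrt\ell$. Private randomness caps the resulting error at about $\sqrt{d\eta}$, and public randomness does not. Several questions remain.

\begin{itemize}
\item \textbf{Infinite classes.} Our bounds use $\log|\cH|$. Can this be replaced by the VC dimension of the sets $\{(x,y):y\in h(x)\}$?
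\item \textbf{Responses longer than the hypotheses.} For private randomness and $\ell>d$, our lower bound is the one for $\ell=d$, and it need not match the upper bounds. Is error $\mathrm{poly}(d)\cdot\eta$ achievable for all $\ell$?
\item \textbf{Efficiency.} Each step of $\RD$ takes time polynomial in $n$, $|\cH|$ and $|\cY|$, but $\SRD$ is only an information-theoretic construction. Can its guarantee be achieved efficiently, given optimization and sampling oracles?
\item \textbf{The deterministic rate.} We have shown that it is exponential in $\ell$, but have not determined its joint dependence on $d$ and $\ell$.
\end{itemize}

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:pos} (Public Randomness -- Positive Result)}\label{app:pos}

We run $\SRD$ with
\[
k=\lfloor\eta n\rfloor,\qquad J=\lceil\log(1/\eta)\rceil,\qquad R=16\ell J,\qquad
\gamma=\frac1{168\,kJ\sqrt\ell},\qquad\Lambda=\ln\frac{2|\cH|R}{\eta^3}.
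\]
The same parameters are used for inputs of every size. On a fixed input, the probability of $\Stop$ in each step is bounded away from zero. Hence $P_T$ is a strictly positive probability distribution on the countable set of finite transcripts, and it does not depend on the order of $T$. Each $w_{S'}$ is positive and has finite total mass, so the minimizer in $\SRD$ exists and is unique almost surely.

In Lemmas~\ref{lem:acc} and~\ref{lem:stab}, fix an arbitrary sample $\bar S=((x_i,y_i))_{i\le N}$ of size $N=n+1$. Since $k\ge\eta n/2$ and $\eta\le1/4$, we have $3k\le N$ and $N/(3k)\le2/\eta$.

Let $o_t$ be the choice made in step $t$, counting across phases. Let $a_{t,i}(g)$ be the value of $a(g;x_i,y_i)$ in that step, and put $a_{t,i}(\Stop)=0$. The function $a_{t,i}$ takes values in $[-1,1]$ and is determined by $(x_i,y_i)$ and $o_1,\dots,o_{t-1}$. Over one phase, the first terms in the definition of $a$ sum to $c(x_i)/4\le(8\ell+1)/4$, and the second terms sum to at most $8\ell$. Therefore every transcript satisfies
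\begin{equation}\label{eq:budget}
\sum_t|a_{t,i}(o_t)|\le R\qquad\text{for all }i.
\end{equation}

\begin{lemma}[Accuracy of $\RD$]\label{lem:acc}
For each $h\in\cH$, with probability at least $1-\eta^2$ over $\omega\sim P_{\bar S}$,
\[
\frac1N\sum_i\pi_\omega(\neg h|x_i)\le4L_{\bar S}(h)+\frac{8J\Lambda}{\gamma N}+\eta .
\]
\end{lemma}

\begin{proof}
We exclude two events. The first is that a hypothesis with negative score is ever drawn. In each step, its conditional probability is at most $|\cH|e^{-\Lambda}$ times that of $\Stop$. There are exactly $J$ stops, so the event has probability at most $J|\cH|e^{-\Lambda}\le\eta^2/2$.

The second is that $\Stop$ is drawn while the score of $h$ exceeds $2\Lambda/\gamma$. In a step with such a score, the conditional probability of $\Stop$ is at most $e^{-\Lambda}$ times that of $h$. By \eqref{eq:budget}, $h$ is drawn with such a score at most $NR\gamma/(2\Lambda)\le R/\eta$ times. So this event has probability at most $e^{-\Lambda}R/\eta\le\eta^2/2$.

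Assume that neither event occurs. Fix a phase, and let $I$ be the set of indices $i$ for which $x_i$ is unassigned at its start. For $i\in I$, let $c_i$ and $v_i$ be the values of $c(x_i)$ and $v(x_i,y_i)$ at its end, and put $q_i=\min\{v_i,8\ell\}$. An update by $g$ at a live prompt $x$ multiplies $\sum_y2^{-v(x,y)}$ by $1-\pi(\neg g|x)/2$. Hence $2^{-v_i}\le2^\ell e^{-c_i/2}$, which gives $c_i\le2\ell+2v_i$. Also $c_i\le8\ell+1$. Together these imply
\[
c_i\le2\ell+2q_i .
\]
The scores of the hypotheses drawn in the phase sum to $\sum_{i\in I}(c_i/4-q_i)$, and this sum is nonnegative. Thus $\sum_Ic_i\le2\ell|I|+\frac12\sum_Ic_i$, that is, $\sum_Ic_i\le4\ell|I|$. A prompt that remains unassigned has $c_i\ge8\ell$, so this happens for at most half of $I$. After $J$ phases, at most $\eta N$ indices remain unassigned.

When a phase stops, the score of $h$ is at most $2\Lambda/\gamma$. Summing over the indices assigned at that moment,
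\[
\sum\pi_\omega(\neg h|x_i)\le4\sum1[y_i\notin h(x_i)]+8\Lambda/\gamma .
\]
Each index is assigned at most once. Adding these inequalities over the phases, and counting each unassigned index as an error, proves the lemma.
\end{proof}

The next lemma controls all small deletions at once, including deletions chosen after the transcript is known.

\begin{lemma}[Stability of $\RD$]\label{lem:stab}
Let $M(\omega)=\max_{T\subseteq_{3k}\bar S}\bigl|\ln\bigl(P_T(\omega)/P_{\bar S}(\omega)\bigr)\bigr|$. For $\omega\sim P_{\bar S}$ we have $\E e^{2M}\le e$. Consequently $\E e^M\le e^{1/2}$ and $\E e^{-M}\ge e^{-1/2}$.
\end{lemma}

\begin{proof}
Write $\E_t$ for expectation over the choice in step $t$ on input $\bar S$, given the earlier choices. Put $\delta=3k\gamma=1/(56J\sqrt\ell)$ and
\[
Z_i=\sum_t\bigl(a_{t,i}(o_t)-\E_ta_{t,i}\bigr),\qquad V_i=\sum_t\E_t|a_{t,i}|,\qquad X_i=\delta|Z_i|+\delta^2V_i .
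\]

\emph{Reduction to single examples.} Suppose that $T$ omits the index set $I$, where $|I|\le3k$, and let $f_t=\gamma\sum_{i\in I}a_{t,i}$. Then $|f_t|\le\delta\le1$, and
\[
\ln\frac{P_T(\omega)}{P_{\bar S}(\omega)}=-\sum_t\bigl(f_t(o_t)+\ln\E_te^{-f_t}\bigr).
\]
By Jensen's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$,
\[
0\le\E_tf_t+\ln\E_te^{-f_t}\le\E_tf_t^2\le\delta\gamma\sum_{i\in I}\E_t|a_{t,i}| .
\]
So the absolute value of the log-ratio is at most $\frac1{3k}\sum_{i\in I}X_i$. Since $X_i\ge0$, we may enlarge $I$ to have exactly $3k$ elements. Convexity then gives, for every $s>0$,
\begin{equation}\label{eq:top}
e^{sM}\le\frac1{3k}\sum_{i=1}^Ne^{sX_i}.
\end{equation}

\emph{Moments for one example.} A random variable $a\in[-1,1]$ satisfies $\E e^{\lambda(a-\E a)}\le e^{\lambda^2\E|a|}$ for $|\lambda|\le1$, and $\E e^{-|a|}\le e^{-\E|a|/2}$. Applying these bounds in each step gives two nonnegative supermartingales. By Fatou's lemma and \eqref{eq:budget},
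\[
\E e^{\lambda Z_i-\lambda^2V_i}\le1\quad(|\lambda|\le1),\qquad\qquad\E e^{V_i/2}\le e^R .
\]
Take $s=8J$ and $\beta=s\delta=1/(7\sqrt\ell)$. Then $s\delta^2\le\beta^2\le1/12$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E e^{\pm\beta Z_i+\beta^2V_i}\le\bigl(\E e^{\pm2\beta Z_i-4\beta^2V_i}\bigr)^{1/2}\bigl(\E e^{6\beta^2V_i}\bigr)^{1/2}\le e^{6\beta^2R}\le e^{2J}.
\]
Hence $\E e^{sX_i}\le2e^{2J}$. As $J\ge2$, we have $4/\eta\le e^{2J}$, and \eqref{eq:top} gives $\E e^{sM}\le(4/\eta)e^{2J}\le e^{s/2}$. All three claims follow by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $S$ be the clean sample, let $(x,y)$ be the test example, and let $\bar S$ be $S$ with $(x,y)$ appended. Put $w^\pm(\omega)=e^{\pm M(\omega)}P_{\bar S}(\omega)$. We claim that
\begin{equation}\label{eq:sandwich}
w^-(\omega)\le w_{S'}(\omega)\le w^+(\omega)\qquad\text{for all $\omega$ and all }S'\in B_\eta(S).
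\end{equation}
For the lower bound, choose $T$ by deleting the altered positions of $S'$. Every $T'\subseteq_kT$ then satisfies $T'\subseteq_{2k+1}\bar S$. For the upper bound, given any $T\subseteq_kS'$, choose $T'$ by deleting the altered positions that remain in $T$. Again $T'\subseteq_{2k+1}\bar S$. Since $2k+1\le3k$, the claim follows.

Fix $\bar S$. If $\omega$ is selected for some $S'\in B_\eta(S)$, then \eqref{eq:sandwich} implies $E_\omega/w^+(\omega)\le E_{\omega'}/w^-(\omega')$ for all $\omega'\ne\omega$. The probability of this event is
\[
\frac{w^+(\omega)}{w^+(\omega)+\sum_{\omega'\ne\omega}w^-(\omega')}\le\frac{w^+(\omega)}{\E e^{-M}}\le e^{1/2}w^+(\omega).
\]
In particular, the expected number of transcripts that the adversary can induce is at most $e$. Since $\xi$ is independent of the exponential variables, a union bound gives
\begin{equation}\label{eq:risk}
\eps_n^{\pub}\le e^{1/2}\,\E_{\bar S\sim D^N}\,\E_{\omega\sim P_{\bar S}}\bigl[e^{M(\omega)}\pi_\omega(\neg h|x_N)\bigr].
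\end{equation}

Both $P_{\bar S}$ and $M$ are invariant under permutations of $\bar S$. We may therefore replace $\pi_\omega(\neg h|x_N)$ in \eqref{eq:risk} by its average over the $N$ prompts. The exceptional event of Lemma~\ref{lem:acc} contributes at most $(\eta^2\,\E e^{2M})^{1/2}\le e^{1/2}\eta$ to the inner expectation. So the right side of \eqref{eq:risk} is at most
\[
e\Bigl(4L_D(h)+\frac{8J\Lambda}{\gamma N}+2\eta\Bigr)\le11L_D(h)+e\,\eta\bigl(1344J^2\Lambda\sqrt\ell+2\bigr).
\]
Since $\Lambda=O(d+\log(\ell/\eta))$, this is the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:pubneg} (Public Randomness -- Impossibility Result)}\label{app:pubneg}

We begin with two tools that are also used in Appendix~\ref{app:privneg}.

\textbf{Random tables.}
Let $r\ge2$ and $U=2\ln(10r)$. A \emph{random $r\times p$ table} is drawn as follows. Independently for each column $i\in[p]$, draw $t_i$ uniformly from $[-U,U]$ and put $\theta_i=1/(1+e^{-t_i})$. Given $\theta$, the rows $v_1,\dots,v_r\in\{0,1\}^p$ have independent entries with $\Pr[v_{ji}=1]=\theta_i$. A column is \emph{constant} if all rows agree on it. A vector $y\in\{0,1\}^p$ is \emph{faithful} if it differs from the common value in at most $p/100$ constant columns. Define
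\[
C_j(y)=\sum_{i=1}^p(2y_i-1)(v_{ji}-\theta_i).
\]

\begin{lemma}[Fingerprinting]\label{lem:fp}
Let $p\ge1250\,rU^2$, and let $y$ be conditionally independent of $\theta$ given the rows. Then
\[
\Pr\Bigl[y\text{ is faithful and }\max_jC_j(y)<\frac p{2Ur}\Bigr]\le\frac1{100}.
\]
\end{lemma}

\begin{proof}
For $b\in\{0,1\}^r$, let $|b|$ be its number of ones. Let $Q_t(b)$ be the probability that a column with parameter $t$ equals $b$, and let $Q(b)$ be its average over $t$. Differentiation gives $\frac{d}{dt}Q_t(b)=(|b|-r\theta)Q_t(b)$. Hence
\[
\psi(b):=\E\bigl[\,|b|-r\theta\bigm|\text{the column is }b\,\bigr]=\frac{Q_U(b)-Q_{-U}(b)}{2U\,Q(b)} .
\]
This is positive for the all-ones column and negative for the all-zeros column. If $t\ge U/2$, the column is all ones with probability at least $0.9$. By symmetry, both constant columns therefore have $Q(b)\ge1/5$ and $|\psi(b)|\le5/(2U)$.

Let $G(b)=|\psi(b)|$ for constant $b$, and $G(b)=-|\psi(b)|$ otherwise. Under $Q_U$ the column is all ones except with probability $re^{-U}\le1/200$, and likewise it is all zeros under $Q_{-U}$. Thus $\E G\ge(1-3/200)/U\ge0.98/U$.

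Let $b_1,\dots,b_p$ be the columns. If $y$ is faithful, then
\[
\sum_jC_j(y)\ \ge\ \sum_iG(b_i)-\frac p{20U}+\sum_i(2y_i-1)\bigl(|b_i|-r\theta_i-\psi(b_i)\bigr).
\]
We have $\E(|b_i|-r\theta_i)^2\le r/4$. The first sum on the right has independent terms, so its variance is at most $pr/4$. Given the rows and $y$, the terms of the last sum are independent and centered, so its second moment is also at most $pr/4$. By Chebyshev's inequality, each sum deviates from its mean by more than $p/(5U)$ with probability at most $25rU^2/(4p)\le1/200$. Outside these two events, the right side is at least $(0.98-0.05-0.4)p/U\ge p/(2U)$.
\end{proof}

\textbf{Distributions from tables.}
Give each of several prompts an independent random table, and let $\cY=\{0,1\}^p$. A \emph{slot} is a pair $(x,j)$ of such a prompt and a row index. For $\mu\le\eta/6$, let $D$ place mass $\mu$ on the example $(x,v^x_j)$ for each slot, and the remaining mass on a fixed example with a dummy prompt $x_0$. All hypotheses will have $h(x_0)=\cY$.

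We generate $S\sim D^n$ by drawing a sequence of slots and dummy examples, independently of the tables, and then filling in the rows. A slot is \emph{light} if it occurs at most $\eta n$ times. The adversary can replace the row of a light slot throughout the sample. By the Chernoff bound, if $n\ge\log(2\ell)/\eta$, then
\begin{equation}\label{eq:light}
\Pr[\text{a given slot is not light}]\le(e/6)^{\eta n}\le\frac1{2\ell}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pubneg}]
Let $p=\ell$ and $r=\lfloor c_0\sqrt\ell/\log^{3/2}\ell\rfloor$, where $c_0>0$ is a small constant. If $r<2$, the theorem follows from \eqref{eq:class}. Otherwise $U\le2\log\ell$ and $p/(Ur)^2\ge\log\ell/(4c_0^2)$. For small enough $c_0$ we then have
\begin{equation}\label{eq:pubpar}
100r\le\ell,\qquad p\ge1250\,rU^2,\qquad8r^2e^{-p/(2U^2r^2)}\le1/100 .
\end{equation}

\emph{The class.} There are maps $\phi_1,\dots,\phi_{9\ell}\colon\cY\to[4r]$ such that every set of $8r$ responses has an image of size greater than $2r$ under at least half of the maps. To see this, choose the maps at random. For a fixed set, one map fails with probability at most $2^{4r}2^{-8r}$. So more than half of the maps fail with probability at most $2^{9\ell}2^{-18r\ell}\le2^{-9r\ell}$, and there are at most $2^{8r\ell}$ sets.

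A \emph{test} is a subset of $\cY$ of the form $\{y:y_i=b\}$ or $\{y:\phi_i(y)\ne t\}$. There are at most $2\ell+36r\ell\le\ell^2$ tests. Take $m=\lfloor d/(2\log\ell)\rfloor$ prompts besides $x_0$, and let $\cH$ consist of all assignments of tests to these prompts. Then $|\cH|\le2^d$.

\emph{A random realizable pair.} Build $D$ from random tables with $\mu=\min\{\eta/6,1/(mr)\}$. For each prompt $x\ne x_0$, choose $h(x)$ as follows. With probability $1/2$, pick a uniform column $i$, and if it is constant with value $b$, use the test $\{y:y_i=b\}$. With probability $1/2$, pick a uniform $(i,t)\in[9\ell]\times[4r]$, and use the test $\{y:\phi_i(y)\ne t\}$ if it contains all the rows. If no test has been chosen, use any test that contains all the rows. One exists because $r<4r$.

\emph{The attack.} Fix a prompt $x\ne x_0$. By \eqref{eq:light}, all its slots are light with probability at least $1/2$. Condition on such a slot sequence, on the seed, and on the other tables. The learner's answer to $x$ is now a function $f(v_1,\dots,v_r)$ of the rows at $x$. Let $F_j$ be the set of values of $f$ obtained by replacing $v_j$ with an arbitrary vector. The adversary can induce every element of $F_j$. Moreover, $F_j$ contains the clean answer and does not depend on $v_j$.

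Condition on $\theta$ and on the rows other than $v_j$. Hoeffding's inequality and a union bound give
\[
\Pr\Bigl[|F_j|<8r\text{ and }C_j(y)\ge\frac p{2Ur}\text{ for some }y\in F_j\Bigr]\le8re^{-p/(2U^2r^2)}.
\]
By \eqref{eq:pubpar} and Lemma~\ref{lem:fp}, with probability at least $0.98$ either the clean answer is unfaithful or some $F_j$ has at least $8r$ elements.

In the first case, $h(x)$ rejects the clean answer with probability at least $1/200$. In the second case, for at least half of the maps $\phi_i$, the set $\phi_i(F_j)$ contains at least $r$ values that $\phi_i$ takes on no row. So $h(x)$ rejects an element of $F_j$ with probability at least $1/16$.

The prompts other than $x_0$ have total mass $mr\mu$. The expected risk of the random pair is therefore at least
\[
mr\mu\cdot\frac12\cdot\frac{0.98}{200}\ge\frac1{500}\min\Bigl\{\frac{mr\eta}6,1\Bigr\}.
\]
Some pair has at least this risk, and $mr=\Omega(d\sqrt\ell/\log^{5/2}\ell)$.
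\end{proof}

\section{Proof of Theorem~\ref{thm:privneg} (Private Randomness -- Impossibility Result)}\label{app:privneg}

\begin{proof}
Let $r_0=c_0\sqrt\ell/\log^2d$, where $c_0>0$ is a small constant. If $r_0<2$ or $d\eta\ge1$, the theorem follows from \eqref{eq:class}. Otherwise put
\[
m=\Bigl\lfloor\frac d{4\log d}\Bigr\rfloor,\qquad p=\Bigl\lfloor\frac\ell{4\log d}\Bigr\rfloor,\qquad r=\bigl\lfloor\min\{r_0,(m\eta)^{-1/2}\}\bigr\rfloor\ge2 .
\]
Let $U=2\ln(10r)$, $\tau=p/(8Ur)$ and $\zeta=e^{-\tau^2/(2p)}$. Since $r_0\ge2$, we have $p\ge\ell/(8\log d)$ and $m\ge d/(8\log d)$. Also $U\le2\log d$, so $p/(Ur)^2\ge\log d/(32c_0^2)$. For small enough $c_0$ it follows that
\begin{equation}\label{eq:privpar}
100r\le\ell,\qquad p\ge1250\,rU^2,\qquad\tau\ge1,\qquad mr^2\zeta\le\frac1{100r}.
\end{equation}

\emph{The class.} Let $\cY=\{0,1\}^p$. Besides $x_0$, take $m$ groups of $r$ prompts each. The class has two kinds of hypotheses.

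A \emph{checking} hypothesis selects at most one prompt in each group, and imposes a condition of the form $y_i=b$ at each selected prompt. It accepts everything at the other prompts. There are at most $(2pr+1)^m\le2^{d/2}$ such hypotheses.

For $y\in\cY$ and $u\in[0,1)^p$, define
\[
W(y,u)=\sum_{i=1}^p(2y_i-1)(1-2u_i).
\]
Let $\hat u$ be obtained by rounding each coordinate of $u$ down to a multiple of $1/(2p)$. Then $|W(y,\hat u)-W(y,u)|\le1\le\tau$. The \emph{watermark} hypothesis $h_{\hat u}$ accepts $y$ at a prompt other than $x_0$ exactly when $W(y,\hat u)<2\tau$. There are at most $(2p)^p\le2^{d/4}$ such hypotheses. Altogether $|\cH|\le2^d$.

Build $D$ from independent random $r\times p$ tables at the $mr$ prompts, with $\mu=\eta/6$. This is possible because $mr^2\mu\le1$. Let $\varphi$ be the probability that the learner's answer on the clean sample is unfaithful, at a uniformly chosen prompt $x\ne x_0$. The probability is also over the tables, the sample and the seed.

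\emph{Case 1: $\varphi\ge1/2$.} In each group, pick a uniform prompt and a uniform column. If the column is constant, require the answer at that prompt to agree with it. This gives a checking hypothesis that accepts every demonstration. Each prompt has mass $r\mu$ and is picked with probability $1/r$. So even without an attack, the expected error is at least
\[
mr\cdot r\mu\cdot\frac1r\cdot\frac\varphi{100}\ge\frac{mr\mu}{200}.
\]

\emph{Case 2: $\varphi<1/2$.} Let $y$ be the clean answer at $x$. By Lemma~\ref{lem:fp}, $\max_jC_j(y)\ge4\tau$ with probability at least $0.49$. For a uniformly chosen slot $(x,j)$, therefore,
\[
\Pr[C_j(y)\ge4\tau]\ge\frac{0.49}r .
\]

Generate each row as $v^x_{ji}=1[u^x_{ji}<\theta^x_i]$, where the $u^x_{ji}$ are independent and uniform in $[0,1)$. The learner sees these variables only through the rows. Conditioned on all the $\theta$'s, all the rows and $y$, the coordinates of $u_j^x$ are thus independent. Each is uniform on $[0,\theta^x_i)$ if $v^x_{ji}=1$, and on $[\theta^x_i,1)$ otherwise. In both cases the conditional mean of $1-2u^x_{ji}$ is $v^x_{ji}-\theta^x_i$. So $W(y,u_j^x)$ has conditional mean $C_j(y)$, and Hoeffding's inequality gives
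\begin{equation}\label{eq:mark}
\Pr\bigl[W(y,u^x_j)\ge3\tau\bigr]\ge\frac{0.49}r-\zeta .
\end{equation}

Now draw one fresh uniform $u\in[0,1)^p$, and take $h_{\hat u}$ as the target. Each row $v$ is independent of $u$, so Hoeffding's inequality gives $\Pr[W(v,u)\ge\tau]\le\zeta$. Hence $(D,h_{\hat u})$ is realizable except with probability $mr^2\zeta$.

Given the test prompt $x\ne x_0$, the adversary picks a uniform $j\in[r]$. If the slot $(x,j)$ is light, it replaces the row of that slot by
\[
z=\bigl(1[u_i<\theta_i^x]\bigr)_{i\le p}.
\]
This attack does not use the learner's seed. Let $y'$ be the answer that the learner would give after this replacement, whether or not the slot is light. The replacement amounts to using $u$ in place of $u_j^x$ when generating the tables. Consequently $(y',u)$ has the same distribution as $(y,u_j^x)$, and \eqref{eq:mark} applies to it. If $W(y',u)\ge3\tau$, then $h_{\hat u}$ rejects $y'$.

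By \eqref{eq:light}, \eqref{eq:privpar} and \eqref{eq:mark}, the probability that the pair is realizable, the slot is light, and the answer is rejected is at least
\[
\frac{0.49}r-\zeta-mr^2\zeta-\frac1{2\ell}\ge\frac{0.4}r .
\]
The prompts other than $x_0$ have total mass $mr^2\mu$. By averaging, some realizable pair has $\eps_n^{\priv}\ge0.4\,mr\mu$.

In both cases some realizable pair has risk at least
\[
\frac{mr\eta}{1200}\ge\frac1{2400}\min\{m\eta r_0,\sqrt{m\eta}\}
=\Omega\Bigl(\min\Bigl\{\frac{d\eta\sqrt\ell}{\log^3d},\sqrt{\frac{d\eta}{\log d}}\Bigr\}\Bigr).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:det} (Deterministic Learners)}\label{app:det}

\begin{proof}
\emph{Lower bound.} Let $K=2^\ell$, $\cY=[K]$ and $\cX=\{x_0,x_1\}$. For $j\in[K]$, let $h_j(x_0)=\cY$ and $h_j(x_1)=\cY\setminus\{j\}$. Put $\mu=\min\{K\eta/4,1\}$. Let $D_*$ produce $x_1$ with a uniform response with probability $\mu$, and the example $(x_0,1)$ otherwise. Define $D_j$ in the same way, with the response to $x_1$ uniform in $\cY\setminus\{j\}$. Then $(D_j,h_j)$ is realizable, and $D_j$ is at total variation distance $\mu/K\le\eta/4$ from $D_*$.

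Fix a deterministic learner. For some $j$, the set $F$ of samples on which it answers $x_1$ with $j$ has probability at least $1/K$ under $D_*^n$. Let $\Delta(S)$ be the Hamming distance from $S$ to $F$. McDiarmid's inequality gives $1/K\le\exp(-2(\E_{D_*^n}\Delta)^2/n)$, so
\[
\E_{D_*^n}\Delta\le\sqrt{n\ln K/2}\le\eta n/4 .
\]
Coupling the samples coordinate by coordinate gives $\E_{D_j^n}\Delta\le\eta n/2$. By Markov's inequality, $B_\eta(S)$ meets $F$ with probability at least $1/2$ under $D_j^n$. The risk is therefore at least $\mu/2$.

\emph{Upper bound.} With the notation of Appendix~\ref{app:pos}, answer $x$ with a response $y$ that maximizes $\sum_\omega w_{S'}(\omega)\pi_\omega(y|x)$. By \eqref{eq:sandwich} and Lemma~\ref{lem:stab}, the maximum is at least $e^{-1/2}2^{-\ell}$. If this response is incorrect for some $S'\in B_\eta(S)$, then
\[
\sum_\omega w^+(\omega)\,\pi_\omega(\neg h|x)\ge e^{-1/2}2^{-\ell}.
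\]
By Markov's inequality, the risk is at most $2^\ell$ times the right side of \eqref{eq:risk}.
\end{proof}

\end{document}
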